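\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\epl}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of Unbiasedness for Moving-Average\\ Estimators of Effective Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Garegnani and Zanoni that a moving average of multiscale Langevin data yields an asymptotically unbiased estimator of the homogenized drift. An explicit corrector and one integration by parts in time show that the bias is of order $\epl(1+\delta^{-1/2})$ at most, where $\epl$ is the scale separation and $\delta$ is the width of the window. This one estimate covers fixed and vanishing windows, and it also gives the unbiasedness of their diffusion estimator. The proof needs no Fokker--Planck equation and no theory of delay equations.
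\end{abstract}

\section{Introduction}

A diffusion in a rapidly oscillating potential is close in law to a diffusion in a smooth one. Fitting the smooth model to the oscillating data nevertheless returns the wrong coefficients. Garegnani and Zanoni \cite{GZ} showed that a moving average of the data corrects this error. In this paper we give a more direct proof of their result.

\subsection{Setup: Diffusion in a Two-Scale Potential}

Let $V\colon\R\to\R^N$ be known, let $\alpha\in\R^N$ and $\sigma>0$, and let $p\colon\R\to\R$ be periodic. We write $U=\alpha\cdot V$. The data are a path on $[0,T]$ of
\begin{equation}\label{eq:ms}
\mathrm{d}X^\epl=b^\epl(X^\epl)\dd t+\sqrt{2\sigma}\dd W,
\qquad b^\epl(x)=-U'(x)-\frac1\epl\,p'\Big(\frac x\epl\Big),
\end{equation}
where $W$ is a Brownian motion and $X^\epl(0)$ is any initial condition independent of $W$. With $\langle\cdot\rangle$ denoting the mean over one period, the homogenized equation is
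\begin{equation}\label{eq:hom}
\mathrm{d}X^0=-A\cdot V'(X^0)\dd t+\sqrt{2\Sigma}\dd W,
\qquad A=\K\alpha,\quad \Sigma=\K\sigma,\quad
\K=\frac1{\langle e^{p/\sigma}\rangle\langle e^{-p/\sigma}\rangle}.
\end{equation}
The classical homogenization theorem states the following: under Assumption~\ref{as} below, if both equations start from the same point $x\in\R$, then $X^\epl\to X^0$ in law in $C([0,T])$ as $\epl\to0$. See \cite[Chapter 3]{BLP}, or \cite[Theorem 2.3 and Proposition 2.4]{DP} for confining potentials. The statistical problem is to recover $A$ and $\Sigma$ from $X^\epl$. An estimator is \emph{asymptotically unbiased} if it does so when first $T\to\infty$ and then $\epl\to0$.

\subsection{Literature Review}

Pavliotis and Stuart \cite{PS} showed that maximum likelihood and quadratic variation return $\alpha$ and $\sigma$ instead of $A$ and $\Sigma$, and that subsampling removes the bias. Abdulle, Garegnani, Pavliotis, Stuart and Zanoni \cite{AGP} replaced subsampling by an exponential filter. Their method was later adapted to discrete observations \cite{APZ}, to colored noise \cite{PRZ}, and to stochastic gradient descent \cite{HZ}. The last work takes the limit $\epl\to0$ from the proofs in \cite{AGP}.

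The moving-average estimators are due to \cite{GZ}, and we know of no proof of their unbiasedness by a different route. The argument in \cite[Section 4]{GZ} follows the plan of \cite{AGP}. The data and their average are treated as a delay system, whose stationary Fokker--Planck equation gives a formula for the limit $T\to\infty$. The limit $\epl\to0$ then splits into two cases. For a fixed window, the formula is compared with its analogue for the homogenized delay system. For a vanishing window, it is expanded into products of stochastic integrals, using estimates from \cite{PS} and part of the proof of \cite[Lemma 3.17]{AGP}.

\subsection{Our Contributions}

We prove the drift and diffusion theorems of \cite[Theorems 2.4 and 2.5]{GZ} from one observation. The residual $\mathrm{d}X^\epl+A\cdot V'(X^\epl)\dd t$ is the sum of a martingale increment, a drift of size $\epl$, and the differential of a process of size $\epl$. The estimator integrates this residual against a function of the moving average, whose time derivative has size $\delta^{-1/2}$. After an integration by parts, the last term therefore contributes at most a multiple of $\epl\delta^{-1/2}$. In particular:
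\begin{enumerate}[label=(\roman*)]
\item One identity, Proposition~\ref{prop:key}, replaces the Fokker--Planck analysis and both limit computations.
\item No result of \cite{GZ,AGP,PS} is used. Besides textbook probability we only need the homogenization theorem, and only to check that a matrix stays invertible when $\delta$ is fixed.
\item We obtain a rate for the bias of the drift estimator, and we do not need $V''$ to be Lipschitz.
\end{enumerate}

The tools themselves are classical. Our corrector is an explicit one-dimensional instance of the perturbed test functions of \cite{PSV,BLP}, and its first-order part underlies the increment estimates of \cite{PS}. The test function in \cite[Lemma 4.2]{GZ} also amounts to an integration by parts, performed on $X^\epl$ itself. The gain comes from performing it on the corrector, which is small.

\subsection{Outline}

Section~\ref{sec:est} recalls the estimators and states the theorems. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:end} concludes.

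\section{The Moving-Average Estimators}\label{sec:est}

For $\delta>0$, the filtered data and their time derivative are
\[
Z^\epl(t)=\frac1\delta\int_{t-\delta}^tX^\epl(s)\dd s,
\qquad
\dot Z^\epl(t)=\frac{X^\epl(t)-X^\epl(t-\delta)}\delta,
\qquad t\ge\delta.
\]
For $t<\delta$, we let $Z^\epl(t)$ be the mean of $X^\epl$ over $[0,t]$. The process $Z^0$ is obtained from $X^0$ in the same way.

\subsection{Estimating the Drift and Diffusion Coefficients}

Following \cite{GZ}, set
\[
M(X^\epl,T)=\frac1T\int_0^TV'(Z^\epl)\otimes V'(X^\epl)\dd t,
\]
where $u\otimes v=uv^\top$, and define
\begin{equation}\label{eq:est}
\widehat A(X^\epl,T)=-M(X^\epl,T)^{-1}\,\frac1T\int_0^TV'(Z^\epl)\dd X^\epl,
\qquad
\widehat\Sigma(X^\epl,T)=\frac1T\int_\delta^T(X^\epl-Z^\epl)\,\dot Z^\epl\dd t.
\end{equation}

\subsection{Statement of the Main Results}

Our assumptions are a subset of those in \cite{GZ}.

\begin{assumption}\label{as}
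The functions $p$ and $V$ are smooth, and
\begin{enumerate}[label=(\roman*)]
\item $p$ is periodic,
\item $-xU'(x)\le a_1-a_2x^2$ for some $a_1,a_2>0$,
\item $V'$ is Lipschitz continuous.
\end{enumerate}
\end{assumption}

For $\epl\ge0$, let
\[
\M_\epl=\E\big[V'(Z^\epl(\delta))\otimes V'(X^\epl(\delta))\big],
\]
computed for the stationary solution of \eqref{eq:ms}, or of \eqref{eq:hom} if $\epl=0$. We will see that $M(X^\epl,T)\to\M_\epl$ a.s.\ as $T\to\infty$, and that $\M_\epl\to\M_0$ when $\delta$ is fixed.

\begin{theorem}\label{thm:drift}
Let Assumption~\ref{as} hold, and suppose that either
\begin{enumerate}[label=(\alph*)]
\item $\delta=\epl^\zeta$ with $\zeta\in(0,2)$, and $M(X^\epl,T)$ is invertible for some $\epl$, some $T$ and some path, or
\item $\delta$ is independent of $\epl$, and the limit $\M_0$ of $M(X^\epl,T)$ is invertible.
\end{enumerate}
Then, for each sufficiently small $\epl$, the estimator $\widehat A(X^\epl,T)$ is a.s.\ well defined for large $T$ and converges a.s.\ to a deterministic limit. This limit satisfies
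\[
\Big\lVert\lim_{T\to\infty}\widehat A(X^\epl,T)-A\Big\rVert\le C\epl\,(1+\delta^{-1/2}),
\]
with $C$ independent of $\epl$. In particular, $\lim_{\epl\to0}\lim_{T\to\infty}\widehat A(X^\epl,T)=A$ a.s.
\end{theorem}

\begin{theorem}\label{thm:diff}
Let Assumption~\ref{as} hold, and let $\delta=\epl^\zeta$ with $\zeta\in(0,2)$. Then
\[
\lim_{\epl\to0}\lim_{T\to\infty}\widehat\Sigma(X^\epl,T)=\Sigma\quad\text{a.s.}
\]
\end{theorem}

\begin{remark}
The statement in \cite{GZ} asks in both cases that $M(X^\epl,T)$ be invertible. For fixed $\delta$, the proof there inverts $\M_0$ (denoted $\widetilde{\mathcal M}_0$), so (b) is the hypothesis as it is used in \cite{GZ}. Later papers impose a condition on the limit matrix explicitly; see \cite[Assumption 4.1(5)]{HZ} and \cite[Assumption 3.8]{PRZ}. For small fixed $\delta$, Lemma~\ref{lem:matrix} shows that invertibility at a finite time implies (b). For general $\delta$, Remark~\ref{rem:ex} shows that the conclusion can fail if one only assumes a.s.\ invertibility at each finite time.
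\end{remark}

\section{Proof of Asymptotic Unbiasedness}\label{sec:proof}

We assume throughout that $0<\epl\le1$ and $\delta\ge\epl^2$, which holds in both regimes for small $\epl$. Positive constants $c,C$ are independent of $\epl$ and $\delta$ unless stated otherwise. We write $X,Z$ for $X^\epl,Z^\epl$. Expectations and $L^q$ norms $\norm{\cdot}_q$ refer to the stationary solution. For this solution $(X,Z,\dot Z)$ is stationary on $[\delta,\infty)$, so we omit the time argument. We set $J=[\delta,\delta+1]$.

\subsection{Ergodic Properties}

Let $w=e^{p/\sigma}/\langle e^{p/\sigma}\rangle$ and $w_\epl(x)=w(x/\epl)$. Then
\begin{equation}\label{eq:w}
\sigma w'=p'w,\qquad\langle w\rangle=1,\qquad\langle\K/w\rangle=1.
\end{equation}
The invariant probability densities of \eqref{eq:hom} and \eqref{eq:ms} are the Gibbs densities $\rho^0\propto e^{-U/\sigma}$ and $\rho^\epl\propto\rho^0/w_\epl$. Since $w$ is continuous, positive and periodic,
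\begin{equation}\label{eq:rho}
c\rho^0\le\rho^\epl\le C\rho^0,
\qquad
\lim_{\epl\to0}\int u\rho^\epl=\int u\rho^0\quad\text{whenever } u\rho^0\in L^1(\R).
\end{equation}
The limit is the Riemann--Lebesgue lemma for periodic functions, $\int v/w_\epl\to\langle1/w\rangle\int v$ for $v\in L^1(\R)$, applied to $v=u\rho^0$ and $v=\rho^0$. By Assumption~\ref{as}(ii), $\rho^0$ has Gaussian tails. Together with Minkowski's inequality, this gives
\begin{equation}\label{eq:mom}
\norm Z_q\le\norm X_q\le C_q,\qquad 1\le q<\infty.
\end{equation}

\begin{lemma}\label{lem:erg}
Let $F\colon\R^3\to\R$ and $f\colon\R\to\R$ be continuous with polynomial growth. For any initial condition, a.s.\ as $T\to\infty$,
\[
\frac1T\int_\delta^TF(X,Z,\dot Z)\dd t\to\E F(X,Z,\dot Z),
\qquad
\frac1T\int_\delta^Tf(Z)\dd X\to\E\int_Jf(Z)\dd X.
\]
\end{lemma}

\begin{proof}
By Girsanov's theorem, the transition probabilities of $X$ are equivalent to Lebesgue measure. A stationary diffusion with mutually equivalent transition probabilities is ergodic (Doob's theorem, \cite[Theorem 4.2.1]{DZ}). Birkhoff's theorem thus gives the first limit for the stationary solution. For any other initial condition $X(1)$ has a density. The law of $X(1+\cdot)$ is then absolutely continuous with respect to the stationary law, and the same limit holds.

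For the second limit, substitute \eqref{eq:ms}. By the first limit, the martingale $\int_\delta^Tf(Z)\dd W$ has quadratic variation $O(T)$, so it is $o(T)$ a.s. Hence the limit is $\E[f(Z)b^\epl(X)]=\E\int_Jf(Z)\dd X$.
\end{proof}

The interval $[0,\delta]$ contributes $O(1/T)$ to the time averages that define $\widehat A$, and can be ignored.

\subsection{Preliminary Results}

We first decompose the residual. Recall that $A\cdot V'=\K U'$.

\begin{lemma}\label{lem:corr}
There are smooth functions $\psi,r,s$, which depend on $\epl$ and are bounded in absolute value by $C(1+x^2)$, such that
\begin{equation}\label{eq:dec}
\mathrm{d}X+\K U'(X)\dd t=-\epl\dd\psi(X)+\epl\,r(X)\dd t+s(X)\dd W.
\end{equation}
Moreover,
\begin{equation}\label{eq:inc}
\norm{\dot Z}_2\le C\delta^{-1/2},\qquad\norm{X-Z}_2\le C\delta^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:w}, the functions
\[
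\Phi(y)=\int_0^y(w-1),\qquad\theta(y)=\frac1\sigma\int_0^y\Big(1-\frac\K w\Big)
\]
are periodic, and hence bounded. With $\theta_\epl(x)=\theta(x/\epl)$, define
\[
\psi(x)=\Phi(x/\epl)+\int_0^xw_\epl\,\theta_\epl\,U',\qquad g(x)=x+\epl\psi(x).
\]
Then $g'=w_\epl h$, where $h=1+\epl\theta_\epl U'$, and $\sigma h'=(1-\K/w_\epl)U'+\epl\sigma\theta_\epl U''$. Since $\sigma w'=p'w$, the terms of order $1/\epl$ cancel when the generator is applied to $g$:
\[
\sigma g''+b^\epl g'=w_\epl(\sigma h'-U'h)=-\K U'+\epl r,
\qquad r=w_\epl\theta_\epl\big(\sigma U''-(U')^2\big).
\]
It\^o's formula for $g(X)$ is now \eqref{eq:dec}, with $s=\sqrt{2\sigma}\,g'$. The bounds on $\psi,r,s$ hold because $U''$ is bounded.

Integrating \eqref{eq:dec} and using \eqref{eq:mom} and the It\^o isometry gives $\norm{X(t)-X(0)}_2\le C(\epl+t^{1/2})$ for $t\le1$. For $t>1$ the same bound follows from \eqref{eq:mom} alone. Since $\epl\le\delta^{1/2}$, every increment of $X$ over a time at most $\delta$ has $L^2$ norm at most $C\delta^{1/2}$. Now $\delta\dot Z$ is such an increment and $X-Z$ is an average of such increments, which proves \eqref{eq:inc}.
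\end{proof}

The next identity is the main step.

\begin{proposition}\label{prop:key}
Let $f\in C^1(\R)$ have a bounded derivative. Then
\begin{equation}\label{eq:key}
R(f):=\E\int_Jf(Z)\big(\mathrm{d}X+\K U'(X)\dd t\big)
=\epl\,\E\big[f'(Z)\,\dot Z\,\psi(X)+f(Z)\,r(X)\big].
\end{equation}
Consequently $|R(f)|\le C\epl(1+\delta^{-1/2})$, where $C$ depends on $f$.
\end{proposition}

\begin{proof}
Multiply \eqref{eq:dec} by the adapted process $f(Z)$ and integrate over $J$. The It\^o integral has mean zero, because $f(Z)s(X)\in L^2$ by \eqref{eq:mom}. The process $f(Z)$ is continuously differentiable in time, so the product rule has no covariation term:
\[
-\int_Jf(Z)\dd\psi(X)=\int_Jf'(Z)\,\dot Z\,\psi(X)\dd t-\Big[f(Z)\psi(X)\Big]_\delta^{\delta+1}.
\]
The boundary term has mean zero by stationarity, and \eqref{eq:key} follows. The bound follows from the Cauchy--Schwarz inequality, \eqref{eq:mom} and \eqref{eq:inc}.
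\end{proof}

It remains to control the inverse of $\M_\epl$.

\begin{lemma}\label{lem:matrix}
\begin{enumerate}[label=(\roman*)]
\item Suppose that $M(X^\epl,T)$ is invertible for one choice of $\epl$, $\delta$, $T$ and of the path. Then there is $\delta_0>0$ such that $\norm{\M_\epl^{-1}}\le C$ whenever $\epl^2\le\delta\le\delta_0$.
\item If $\delta$ is fixed, then $\M_\epl\to\M_0$ as $\epl\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\xi\cdot V'\equiv0$ for some $\xi\in\R^N$, then $M(X^\epl,T)\xi=0$, so $\xi=0$. The quadratic form $\xi\mapsto\int(\xi\cdot V')^2\rho^0$ is therefore positive definite. Since $V'$ is Lipschitz, \eqref{eq:rho}, \eqref{eq:mom} and \eqref{eq:inc} give, for every unit vector $\xi$,
\[
\xi\cdot\M_\epl\xi\ \ge\ \E\big[(\xi\cdot V'(X))^2\big]-C\norm{X-Z}_2\ \ge\ c-C\delta^{1/2}.
\]
The right-hand side is at least $c/2$ for small $\delta$.

(ii) Let $G$ be bounded and continuous on $C([0,\delta])$, and let $u_\epl(x)$ be the mean of $G(X^\epl)$ when $X^\epl(0)=x$. By the homogenization theorem, $u_\epl\to u_0$ pointwise. By \eqref{eq:rho} and dominated convergence,
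\[
\int u_\epl\rho^\epl-\int u_0\rho^0=\int(u_\epl-u_0)\rho^\epl+\int u_0(\rho^\epl-\rho^0)\to0.
\]
So the stationary solutions also converge in law. The matrix $V'(Z(\delta))\otimes V'(X(\delta))$ is a continuous function of the path and is bounded in $L^2$ by \eqref{eq:mom}. Hence its mean converges.
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
In both cases, Lemma~\ref{lem:matrix} shows that $\M_\epl^{-1}$ exists and is bounded uniformly for small $\epl$. (In case (b) the bound may depend on $\delta$.) By Lemma~\ref{lem:erg}, $M(X,T)\to\M_\epl$ a.s., so $M(X,T)$ is invertible for large $T$. By \eqref{eq:est} and Lemma~\ref{lem:erg},
\[
A-\widehat A(X,T)=M(X,T)^{-1}\,\frac1T\int_0^TV'(Z)\big(\mathrm{d}X+\K U'(X)\dd t\big)
\ \longrightarrow\ \M_\epl^{-1}\big(R(V_i')\big)_{i=1}^N\quad\text{a.s.}
\]
Proposition~\ref{prop:key} bounds this limit by $C\epl(1+\delta^{-1/2})$. The bound is $O(\epl^{1-\zeta/2})$ in case (a) and $O(\epl)$ in case (b).
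\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
By Lemma~\ref{lem:erg}, $\widehat\Sigma(X,T)\to\E[(X-Z)\dot Z]$ a.s. We have
\[
\mathrm{d}\big(XZ-Z^2/2\big)=Z\dd X+(X-Z)\dot Z\dd t,
\]
and the integral of the left-hand side over $J$ has mean zero by stationarity. Proposition~\ref{prop:key} with $f(z)=z$, together with \eqref{eq:inc}, then gives
\[
\E[(X-Z)\dot Z]=\K\,\E[ZU'(X)]-R(f)
=\K\int xU'(x)\rho^\epl(x)\dd x+O\big(\delta^{1/2}+\epl\delta^{-1/2}\big).
\]
The error vanishes as $\epl\to0$ because $0<\zeta<2$. By \eqref{eq:rho}, the integral tends to $\int xU'\rho^0=-\sigma\int x(\rho^0)'=\sigma$. The limit is therefore $\K\sigma=\Sigma$.
\end{proof}

The following example is not needed for the proofs. It explains the form of hypothesis (b).

\begin{remark}\label{rem:ex}
Take $N=1$, $\alpha=\sigma=1$, $p=0$ and $V(x)=x^2/2+2\cos x$, and let $X$ be stationary. The standing assumptions of \cite{GZ} hold, and $X$ does not depend on $\epl$. We show that $M(X,T)\ne0$ a.s.\ for every $T$ and $\delta$, but that $\widehat A(X,T)$ does not converge to $A$ for a suitable $\delta$.

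For any continuous path $x$, the map $y\mapsto M(y+x,T)$ is real analytic and unbounded on $\R$, so it has at most countably many zeros. The law of $X$ on $[0,T]$ is absolutely continuous with respect to that of $X(0)+\sqrt2\,W$, and $X(0)$ has a density. Conditioning on $W$ shows that $M(X,T)\neq0$ a.s., and also that $Z(\delta)$ has a density.

Since $V$ is a bounded perturbation of $x^2/2$, the process has a spectral gap \cite[Section 4.2]{BGL}, so its correlations decay exponentially. The function $m(\delta)=\M_0$ is continuous, and it is positive for small $\delta$ by the proof of Lemma~\ref{lem:matrix}(i). The product rule for $V'(Z)X$ and stationarity give
\[
\delta\,m(\delta)=\E\big[V''(Z(\delta))\,X(\delta)\,(X(\delta)-X(0))\big].
\]
As $\delta\to\infty$, we have $Z(\delta)\to\E X=0$ a.s., so $V''(Z(\delta))\to-1$ in $L^2$. Also $\E[X(\delta)X(0)]\to0$. Hence $\delta\,m(\delta)\to-\E X^2<0$, and $m(\delta_*)=0$ for some $\delta_*>0$.

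For $\delta=\delta_*$, the process $V'(Z)V'(X)$ is centered and has exponentially decaying covariance, so $\sqrt T\,M(X,T)$ is bounded in $L^2$. On the other hand,
\[
\sqrt T\,M(X,T)\,\big(A-\widehat A(X,T)\big)=\sqrt{2/T}\int_0^TV'(Z)\dd W.
\]
By the martingale central limit theorem, the right-hand side converges in law to a Gaussian with variance $2\E[V'(Z)^2]>0$. Therefore $\widehat A(X,T)$ does not converge to $A$, even in probability.
\end{remark}

\section{Conclusion}\label{sec:end}

Both unbiasedness theorems follow from the identity \eqref{eq:key}. The bias is controlled by the size $\epl$ of the corrector times the speed $\delta^{-1/2}$ of the filtered path, which accounts for the condition $\zeta<2$. The identity only uses that $Z$ is adapted, differentiable, sufficiently integrable and jointly stationary with $X$. This suggests two extensions, which we have not carried out:
\begin{enumerate}[label=(\roman*)]
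\item other causal filters, such as the kernels of \cite{AGP} with shape parameter $\beta>1$,
\item higher dimensions, where the explicit function $\psi$ would be replaced by solutions of cell problems.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AGP} A.~Abdulle, G.~Garegnani, G.~A. Pavliotis, A.~M. Stuart, and A.~Zanoni, \emph{Drift estimation of multiscale diffusions based on filtered data}, Found. Comput. Math., 23 (2023), pp.~33--84.

\bibitem{APZ} A.~Abdulle, G.~A. Pavliotis, and A.~Zanoni, \emph{Eigenfunction martingale estimating functions and filtered data for drift estimation of discretely observed multiscale diffusions}, Stat. Comput., 32 (2022), article 34.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BLP} A.~Bensoussan, J.-L. Lions, and G.~Papanicolaou, \emph{Asymptotic Analysis for Periodic Structures}, North-Holland, 1978.

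\bibitem{DZ} G.~Da Prato and J.~Zabczyk, \emph{Ergodicity for Infinite Dimensional Systems}, Cambridge University Press, 1996.

\bibitem{DP} A.~B. Duncan and G.~A. Pavliotis, \emph{Brownian motion in an $N$-scale periodic potential}, arXiv:1605.05854, version of May 2016.

\bibitem{GZ} G.~Garegnani and A.~Zanoni, \emph{Robust estimation of effective diffusions from multiscale data}, arXiv:2109.03132.

\bibitem{HZ} M.~Hirsch and A.~Zanoni, \emph{Stochastic gradient descent in continuous time for drift identification in multiscale diffusions}, arXiv:2409.12935.

\bibitem{PSV} G.~C. Papanicolaou, D.~Stroock, and S.~R.~S. Varadhan, \emph{Martingale approach to some limit theorems}, in Papers from the Duke Turbulence Conference, Duke Univ. Math. Ser. III, 1977.

\bibitem{PRZ} G.~A. Pavliotis, S.~Reich, and A.~Zanoni, \emph{Filtered data based estimators for stochastic processes driven by colored noise}, arXiv:2312.15975.

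\bibitem{PS} G.~A. Pavliotis and A.~M. Stuart, \emph{Parameter estimation for multiscale diffusions}, J. Stat. Phys., 127 (2007), pp.~741--781.

\end{thebibliography}
\end{document}
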